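\documentclass{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\eps}{\varepsilon}
\newcommand{\eye}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\qmm}{\rho_{\mathrm{mm}}}
\newcommand{\opn}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\hsn}[1]{\|#1\|_{\mathrm{HS}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\title{A Short Proof of the Copy Complexity of\\ Single-Qubit Mixedness Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{mixedness testing}, one receives copies of an $N$-qubit state and must decide whether it is maximally mixed or $\eps$-far from maximally mixed in trace norm. Acharya, Dharmavarapu, Liu and Yu proved that the copy complexity with single-qubit measurements is $\tilde\Theta(\sqrt{10}^N/\eps^2)$. We give a short, self-contained proof of both directions. The upper bound takes one variance computation and the tail-sum formula. The lower bound replaces mutual information estimates by a Gaussian integration by parts, and free-probability matrix concentration by a termwise comparison of moments. The polynomial factors also improve: $O(N^2\sqrt{10}^N/\eps^2)$ copies suffice, and $\Omega(\sqrt{10}^N/\eps^2)$ are necessary.
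\end{abstract}

\section{Introduction}
\emph{State certification} is the task of checking, from copies of an unknown $N$-qubit state $\rho$, whether $\rho$ equals a given target or is far from it. Its basic case is \emph{mixedness testing}, where the target is $\qmm=\eye/d$ with $d=2^N$. The cost depends on the measurements available. It is $\Theta(2^N/\eps^2)$ copies with entangled measurements~\cite{OW15}, and $\Theta(\sqrt8^N/\eps^2)$ when the copies are measured one at a time~\cite{BCL20,CHLL22}.

Acharya, Dharmavarapu, Liu and Yu~\cite{ADLY26} showed that the cost is $\tilde\Theta(\sqrt{10}^N/\eps^2)$ when every qubit is measured separately, where the tilde hides powers of $N$. Their tester searches over scales, bases and Fourier levels, and uses a dedicated uniformity test built from Krawtchouk polynomials. Their lower bound imports a mutual information theorem and a sharp operator norm bound from their work on tomography. We prove the same theorem without these tools, using only textbook facts.

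\subsection{Problem Setup}
A tester measures $n$ copies of $\rho$ in turn and sees discrete outcomes $x^n=(x_1,\dots,x_n)$. With probability at least $1-\delta$, it must accept if $\rho=\qmm$ and reject if $\|\rho-\qmm\|_1\ge\eps$. Here $0<\eps\le2$, and $\delta=1/3$ unless stated otherwise.

\paragraph{Measurements.} A \emph{single-qubit measurement} is a tensor product of $N$ one-qubit POVMs. The \emph{Pauli basis measurement} $P\in\{X,Y,Z\}^N$ measures qubit $i$ in the eigenbasis of $P_i$.

\paragraph{Adaptivity.} An \emph{adaptive} tester chooses each measurement from a random seed and the earlier outcomes. A \emph{randomized, non-adaptive} tester uses the seed alone.

\subsection{Results and Contributions}
The main result of~\cite{ADLY26} consists of their Theorems 1.1 and 1.2. The next two theorems imply them.

\begin{theorem}[Upper Bound]\label{thm:ub}
There is a randomized, non-adaptive mixedness tester that uses Pauli basis measurements on
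\[
n=O\Big(\frac{N^2\sqrt{10}^N}{\eps^2}\log\frac1\delta\Big)\quad\text{copies.}
\]
\end{theorem}

\begin{theorem}[Lower Bound]\label{thm:lb}
There is an absolute constant $\eps_0>0$ such that, for $\eps\le\eps_0$, every adaptive mixedness tester with single-qubit measurements uses
\[
n=\Omega\Big(\frac{\sqrt{10}^N}{N^{1/6}\eps^2}\Big)\quad\text{copies.}
\]
\end{theorem}

The construction in~\cite{ADLY26} likewise requires $\eps$ to be below an absolute constant. Appendix~\ref{app:sharp}, which neither proof needs, removes the factor $N^{1/6}$. Table~\ref{tab:compare} compares the arguments. We do not treat the other results of~\cite{ADLY26}, which concern fixed measurements and general measurement constraints.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
Step & \cite{ADLY26} & This paper\\ \hline
Testing one basis & a Krawtchouk test for each Fourier level & one inner product\\
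Finding a good basis & work investment lemma & tail-sum formula\\
Validity of the hard states & free-probability matrix concentration & termwise moment comparison\\
Adaptive measurements & average mutual information theorem & integration by parts\\ \hline
Factor in the upper bound & $N^5$ & $N^2$\\
Factor in the lower bound & $N^{-1/4}$ & $N^{-1/6}$, or $1$ with Appendix~\ref{app:sharp}\\ \hline
\end{tabular}
\caption{Ingredients of the two proofs, and the factors multiplying $\sqrt{10}^N/\eps^2$.}
\label{tab:compare}
\end{table}

\subsection{Related Work}
\paragraph{Single-qubit testing and tomography.} The closest work is~\cite{ADLY26}, and we keep its outline. From it we take the Pauli influence $L_P$, the use of random bases at many scales, and the chain-rule reduction of the lower bound to a posterior mean, which has its origin in~\cite{ACL22}. Their lower bound then invokes \cite[Theorem 4.4]{ADLY25b} and \cite[Theorem 5.2]{ADLY25a}. The latter rests on the matrix concentration theory of~\cite{BBvH23}. Our Lemma~\ref{lem:povm}(c) is a weighted analogue of \cite[Lemma 6.5]{ADLY25a}.

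\paragraph{Randomized measurements.} Up to an affine change, our statistic is the purity estimator of~\cite{BEJ19,EVRZ19}. Its variance is studied for inner product estimation in~\cite{ZWY25,HWX26}. The count in~\eqref{eq:count} also appears in~\cite{ZWY25} and in the fixed-measurement analysis of~\cite{ADLY26}. Our schedule is a form of Levin's work investment~\cite{Lev85}. As in~\cite{BRY14}, it adds up the success probabilities of all scales.

\paragraph{Gaussian methods.} Comparing a matrix-coefficient sum of Gaussian matrices with a single Gaussian matrix is an idea of Haagerup and Thorbj{\o}rnsen~\cite{HT99}; see also~\cite{Pis14,BvH16}. Integrating by parts against a prior that vanishes at its boundary is the device behind the van Trees inequality~\cite{GL95}. Gaussian perturbations of $\qmm$ are used in~\cite{CHLL22,LW26}. Liu~\cite{Liu26} uses a smoothly cut-off Gaussian prior, and martingale differences like those in Lemma~\ref{lem:mean}, for moment estimation.

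\section{Technical Overview}
\subsection{One Statistic per Basis}
Let $L$ be the squared norm of the Pauli coefficients of $\rho$. Each basis $P$ has an influence $L_P\ge0$, and the average influence is $L$. The parities that estimate $L_P$ can be strongly correlated, which is why~\cite{ADLY26} separates them by level. We bound the Hilbert--Schmidt norm of their whole covariance matrix, and this controls every term of the variance. We then ask whether the $j$-th random basis has $L_P\ge jL/3$. The cost of the $j$-th question decays like $1/j$, and the expected number of positive answers is at least $2$.

\subsection{A Gaussian Hard Instance}
We draw the Pauli coefficients from a Gaussian with diagonal covariance $\Sigma$. Testing is hard as long as their posterior mean is small. Integration by parts expresses that mean through $\Sigma$ times the gradient of the log-likelihood. This gradient is a martingale however the measurements are chosen, so its second moment is a sum over copies. The perturbation must also have bounded operator norm. We arrange this by weighting the four Pauli matrices equally on $\lceil\log_2N\rceil$ of the qubits.

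\subsection{Where $\sqrt{10}$ Comes From}
Both proofs factor over qubits. In the upper bound, a qubit contributes $1+3^2=10$ to the variance. In the lower bound, $\eye,X,Y,Z$ get weights $\frac1{10},\frac3{10},\frac3{10},\frac3{10}$, and a qubit contributes $(\frac1{10})^2+(\frac3{10})^2=\frac1{10}$ to the divergence.

\section{Preliminaries}
\subsection{States and Distances}
We write $\tr$ for the trace divided by the dimension, and $\|\cdot\|$ for the Euclidean norm. Let $\cQ=\{\eye,X,Y,Z\}^{\otimes N}\setminus\{\eye\}$, and for $\theta\in\mathbb R^{\cQ}$ put $A(\theta)=\sum_Q\theta_QQ$. Then $\tr A(\theta)^2=\|\theta\|^2$. Applied to the eigenvalues, this gives
\begin{equation}\label{eq:norms}
\frac{\|\theta\|^2}{\opn{A(\theta)}}\le\tr|A(\theta)|\le\|\theta\|\le\opn{A(\theta)}\le\sqrt d\,\|\theta\|.
\end{equation}
Every state has the form $\rho=(\eye+A(\alpha))/d$ with $\alpha_Q=\Tr(\rho Q)$, and $\|\rho-\qmm\|_1=\tr|A(\alpha)|$.

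\subsection{Pauli Measurements}
For a basis $P$ and $S\subseteq[N]$, let $P^S$ agree with $P$ on $S$ and be the identity elsewhere. Put $\alpha_P(S)=\Tr(\rho P^S)$, so that $\alpha_P(\emptyset)=1$. Measuring $\rho$ in basis $P$ gives $x\in\{-1,1\}^N$, and the parity $\chi_S(x)=\prod_{i\in S}x_i$ has mean $\alpha_P(S)$.

\subsection{Standard Tools}
We use the inequalities of Chebyshev, Hoeffding and Jensen, the chain rule for KL divergence, and $2\,\mathrm{TV}^2\le\KL\le\chi^2$. We also use two further facts.
\begin{itemize}
\item \emph{Gaussian integration by parts.} If $\theta\sim\mathcal N(0,\Sigma)$ and $f$ is Lipschitz, then $\E[\theta f(\theta)]=\Sigma\,\E[\nabla f(\theta)]$.
\item \emph{Nets}~\cite[Chapter 4]{Ver18}. The unit sphere of $\mathbb C^D$ has a $\frac14$-net of at most $9^{2D}$ points. Every Hermitian $H$ satisfies $\opn H\le2\max_\psi|\langle\psi|H|\psi\rangle|$, with $\psi$ ranging over the net.
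\end{itemize}

\section{An Algorithm for Pauli Mixedness Testing}\label{sec:ub}
Let $L=\|\alpha\|^2$. It is $0$ for $\qmm$, and by~\eqref{eq:norms} it is at least $\eps^2$ for an $\eps$-far state. The \emph{Pauli influence} of $P$ is $L_P=\sum_{S\ne\emptyset}3^{|S|}\alpha_P(S)^2$. For uniformly random $P$, a Pauli string with support $S$ equals $P^S$ with probability $3^{-|S|}$. Hence
\begin{equation}\label{eq:influence}
\E_PL_P=L,\qquad 0\le L_P\le3^NL.
\end{equation}

Let $\Phi(x)=(3^{|S|/2}\chi_S(x))_{S\ne\emptyset}$. Measure two batches of $k$ copies in basis $P$, let $\bar\Phi$ and $\bar\Phi'$ be the batch averages of $\Phi$, and set
\[
W(P,k)=\ip{\bar\Phi}{\bar\Phi'}.
\]
Since $\ip{\Phi(x)}{\Phi(y)}=\prod_i(1+3x_iy_i)-1$, this can be computed with $O(k^2N)$ arithmetic operations.

\begin{lemma}[Estimating the Influence]\label{lem:var}
$W=W(P,k)$ has mean $L_P$ and variance at most $2\beta L_P+\beta^2$, where $\beta=\sqrt{10^N(1+L)}/k$.
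\end{lemma}
\begin{proof}
Let $v$ and $C$ be the mean and covariance matrix of $\Phi(x)$. The batches are independent, so $\E W=\|v\|^2=L_P$ and $\E W^2=\hsn{vv^\top+C/k}^2$. Therefore
\[
\Var W=\frac{2v^\top Cv}{k}+\frac{\hsn C^2}{k^2}\le\frac{2\hsn C}{k}L_P+\frac{\hsn C^2}{k^2}.
\]
Now $0\preceq C\preceq\E\Phi\Phi^\top$ and $\chi_S\chi_T=\chi_{S\triangle T}$, so
\begin{equation}\label{eq:count}
\hsn C^2\le\sum_{S,T\subseteq[N]}3^{|S|+|T|}\alpha_P(S\triangle T)^2=\sum_{U\subseteq[N]}6^{|U|}10^{N-|U|}\alpha_P(U)^2\le10^N(1+L).
\end{equation}
For the equality, fix $U=S\triangle T$. A coordinate in $U$ lies in exactly one of $S,T$ and contributes $3+3$. Any other coordinate lies in neither or both and contributes $1+9$.
\end{proof}

\begin{algorithm}[Pauli Mixedness Tester]\label{alg:test}
For $j=1,\dots,J$, where $J=3^{N+1}$:
\begin{enumerate}
\item Draw an independent uniform basis $P_j$, and set $k_j=\lceil400\sqrt{10}^N/(j\eps^2)\rceil$.
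\item Let $W_j$ be the median of $16N+17$ values of $W(P_j,k_j)$, each computed from fresh copies.
\end{enumerate}
Reject if $W_j\ge j\eps^2/6$ for some $j$, and accept otherwise.
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
Algorithm~\ref{alg:test} is non-adaptive. Since $\sum_{j\le J}1/j=O(N)$ and $3<\sqrt{10}$, it uses $O(N)\sum_jk_j=O(N^2\sqrt{10}^N/\eps^2)$ copies. If each value of $W$ falls on the wrong side of a threshold with probability at most $1/4$, then by Hoeffding's inequality the median does so with probability at most $e^{-2(N+1)}$.

Suppose $\rho=\qmm$. By Lemma~\ref{lem:var}, $W(P_j,k_j)$ has mean $0$ and standard deviation at most $j\eps^2/400$, so it reaches $j\eps^2/6$ with probability below $1/4$. The tester rejects with probability at most $Je^{-2(N+1)}<1/3$.

Suppose $\rho$ is $\eps$-far, and call $j$ \emph{good} if $L_{P_j}\ge jL/3$. By~\eqref{eq:influence} and the tail-sum formula,
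\[
\sum_{j=1}^J\Pr[j\text{ is good}]=\E_P\lfloor3L_P/L\rfloor\ge2.
\]
These events are independent, so the probability that no $j$ is good is at most $e^{-2}$. Condition on the bases and fix a good $j$. From $\eps^2\le L$ and $\eps\le2$ we get $\eps^2\sqrt{1+L}\le\eps^2+\eps^2\sqrt L\le3L$. Thus in Lemma~\ref{lem:var} we have $\beta\le3jL/400\le L_{P_j}/40$, and the variance is at most $L_{P_j}^2/16$. By Chebyshev's inequality, $W(P_j,k_j)\ge L_{P_j}/2\ge j\eps^2/6$ with probability at least $3/4$. The tester therefore accepts with probability at most $e^{-2}+e^{-2(N+1)}<1/3$.

A majority vote over $O(\log(1/\delta))$ runs reduces the error to $\delta$.
\end{proof}

\section{The Mixedness Testing Lower Bound}\label{sec:lb}
We assume $N\ge5$ until the last paragraph of this section.

\subsection{Hard-instance Construction}
Let $m=\lceil\log_2N\rceil$ and $D=2^m$, so $N\le D<2N$. Give $(\eye,X,Y,Z)$ the weights
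\[
\big(\tfrac1{10},\tfrac3{10},\tfrac3{10},\tfrac3{10}\big)\text{ on the first $N-m$ qubits},\qquad
\big(\tfrac14,\tfrac14,\tfrac14,\tfrac14\big)\text{ on the last $m$ qubits}.
\]
For a Pauli string $Q$, let $p_Q$ be the product of the weights of its letters. Put
\[
\Sigma=\operatorname{diag}(p_Q)_{Q\in\cQ},\qquad\gamma=\mathcal N(0,\Sigma),\qquad\kappa=10^{-(N-m)}8^{-m}.
\]
Every $p_Q$ is at most $0.3^N$. Since $(10/8)^3<2$, we have $10^{-N}\le\kappa\le(2N)^{1/3}10^{-N}$.

\begin{lemma}[Operator Norm]\label{lem:norm}
$\E_\gamma\opn{A(\theta)}\le K$, where $K=26$.
\end{lemma}
\begin{proof}
Let $G=A(\theta)+\theta_\eye\eye$ with an independent $\theta_\eye\sim\mathcal N(0,p_\eye)$. By Jensen's inequality it is enough to bound $\E\opn G$. Grouping the terms by their Pauli string $R$ on the first $N-m$ qubits gives
\[
G=\sum_R\sqrt{p_R}\;R\otimes H_R,\qquad\sum_Rp_R=1.
\]
The $H_R$ are independent copies of $H=D^{-1}\sum_{Q'}g_{Q'}Q'$, where $Q'$ ranges over all $m$-qubit Pauli strings and the $g_{Q'}$ are independent standard Gaussians.

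The matrices $Q'/\sqrt D$ form an orthonormal basis of the $D\times D$ Hermitian matrices, so $\sqrt D H$ is a standard Gaussian vector in that space. Its entries on and above the diagonal are therefore independent centered Gaussians, real on the diagonal and rotation-invariant complex above it. It follows that every product of entries of the $H_R$ has nonnegative expectation. In particular $\E\tr(H_{R_1}\cdots H_{R_{2D}})\ge0$. As $|\tr(R_1\cdots R_{2D})|\le1$,
\begin{align*}
\E\tr G^{2D}&=\sum_{R_1,\dots,R_{2D}}\sqrt{p_{R_1}\cdots p_{R_{2D}}}\;\tr(R_1\cdots R_{2D})\;\E\tr(H_{R_1}\cdots H_{R_{2D}})\\
&\le\E\tr\Big(\sum_R\sqrt{p_R}\,H_R\Big)^{2D}=\E\tr H^{2D}.
\end{align*}
For a unit vector $\psi$, the variable $\langle\psi|H|\psi\rangle\sim\mathcal N(0,1/D)$ has $2D$-th moment $(2D-1)!!/D^D$, which is at most $1$ by AM--GM. Summing over a $\frac14$-net gives
\begin{equation}\label{eq:gue}
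\E\tr H^{2D}\le\E\opn H^{2D}\le2^{2D}9^{2D}=18^{2D}.
\end{equation}
Hence $\E\opn G\le(d\,\E\tr G^{2D})^{1/(2D)}\le18\cdot2^{N/(2D)}\le18\sqrt2<26$.
\end{proof}

\begin{definition}[Hard Instance]
Let $\eps\le\eps_0=1/(16K^2)$ and $\eta=4K\eps$. Define
\[
h(\theta)=\max\Big\{0,\,1-\frac{\opn{A(\theta)}}{2K}\Big\},\qquad
\mathrm d\nu=\frac{h^2\,\mathrm d\gamma}{\E_\gamma h^2},\qquad
\sigma_\theta=\frac{\eye+\eta A(\theta)}{d}.
\]
The hard instance is $\sigma_\theta$ with $\theta\sim\nu$.
\end{definition}

On the support of $\nu$ we have $\opn{\eta A(\theta)}\le2K\eta\le\frac12$, so $\sigma_\theta$ is a state. By Lemma~\ref{lem:norm}, $\E_\gamma h^2\ge(\E_\gamma h)^2\ge\frac14$.

\begin{lemma}[Distance from $\qmm$]\label{lem:far}
For $\theta\sim\nu$, the state $\sigma_\theta$ is $\eps$-far from $\qmm$ with probability at least $0.9$.
\end{lemma}
\begin{proof}
By~\eqref{eq:norms}, $\|\sigma_\theta-\qmm\|_1\ge\eta\|\theta\|^2/(2K)=2\eps\|\theta\|^2$ on the support of $\nu$. Under $\gamma$, the variable $\|\theta\|^2$ has mean $1-p_\eye\ge0.99$ and variance $2\sum_{Q\in\cQ}p_Q^2\le2\cdot0.3^N<0.005$. Chebyshev's inequality gives $\gamma(\|\theta\|^2<\frac12)\le\frac1{40}$, and $\nu\le4\gamma$.
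\end{proof}

\subsection{Bounding the Posterior Mean}
Write each nonzero element of a single-qubit measurement as $M_x=d\,\mu(x)\,\omega_x$, where $\omega_x$ is a product state and $\mu$ is the outcome distribution under $\qmm$. Let $u(x)=(\Tr(\omega_xQ))_{Q\in\cQ}$, so that $\ip\theta{u(x)}=\Tr(\omega_xA(\theta))$. Then
\begin{equation}\label{eq:born}
\Tr(M_x\sigma_\theta)=\mu(x)\big(1+\eta\ip\theta{u(x)}\big),
\end{equation}
and the factor in parentheses is at least $\frac12$ on the support of $\nu$.

\begin{lemma}[One Measurement]\label{lem:povm}
For every single-qubit measurement and every $\theta\in\mathbb R^{\cQ}$,
\[
\text{(a) }\sum_x\mu(x)u(x)=0,\qquad
\text{(b) }\sum_x\mu(x)\ip\theta{u(x)}^2\le\|\theta\|^2,\qquad
\text{(c) }\max_x\|\Sigma u(x)\|^2\le\kappa.
\]
\end{lemma}
\begin{proof}
We have $\sum_x\mu(x)\omega_x=\eye/d$. This gives (a), and together with $(\Tr\omega_xA)^2\le\Tr(\omega_xA^2)$ it gives (b). For (c), let $r_i$ be the Bloch vector of the $i$-th factor of $\omega_x$, so $\|r_i\|\le1$. After adding the term $Q=\eye$, the sum over $Q$ factorizes:
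\[
\|\Sigma u(x)\|^2\le\prod_{i\le N-m}\frac{1+9\|r_i\|^2}{100}\prod_{i>N-m}\frac{1+\|r_i\|^2}{16}\le\kappa.\qedhere
\]
\end{proof}

Fix an adaptive tester and a value of its seed. Draw $\theta\sim\nu$, run the tester on $\sigma_\theta$, and let $\hat\theta_t=\E[\theta\mid x^t]$.

\begin{lemma}[Posterior Mean]\label{lem:mean}
For $0\le t\le n$, we have $\E\|\hat\theta_t\|^2\le\sqrt\kappa+4t\eta^2\kappa$.
\end{lemma}
\begin{proof}
Let $u_s$ be the vector $u(x_s)$ of the $s$-th measurement; it is determined by $x^s$. By~\eqref{eq:born}, the density of $\theta$ given $x^t$ with respect to $\gamma$ is proportional to
\[
f(\theta)=h(\theta)^2\prod_{s=1}^t\big(1+\eta\ip\theta{u_s}\big).
\]
By~\eqref{eq:norms}, $h$ has compact support and is $\frac{\sqrt d}{2K}$-Lipschitz. So $f$ is Lipschitz, and the factor $h^2$ makes $\nabla f$ vanish wherever $f$ does. Integration by parts gives
\[
\hat\theta_t=\frac{\E_\gamma[\theta f]}{\E_\gamma f}=\frac{\E_\gamma[\Sigma\nabla f]}{\E_\gamma f}
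=\E\big[\Sigma\nabla\log f\mid x^t\big]=\E\big[\xi_0+\xi_1+\dots+\xi_t\mid x^t\big],
\]
where
\[
\xi_0=\frac{2\Sigma\nabla h(\theta)}{h(\theta)},\qquad\xi_s=\frac{\eta\,\Sigma u_s}{1+\eta\ip\theta{u_s}}\quad(s\ge1).
\]
The pair $(\theta,x^{s-1})$ determines $\xi_0,\dots,\xi_{s-1}$ and the $s$-th measurement. Given this pair, $\xi_s$ has mean $\eta\Sigma\sum_x\mu(x)u(x)=0$, by~\eqref{eq:born} and Lemma~\ref{lem:povm}(a). The $\xi_s$ are therefore orthogonal, and Jensen's inequality gives $\E\|\hat\theta_t\|^2\le\sum_{s=0}^t\E\|\xi_s\|^2$.

For $s\ge1$, Lemma~\ref{lem:povm}(c) gives $\|\xi_s\|^2\le4\eta^2\kappa$. For $s=0$, the factor $h^2$ in $\nu$ cancels the denominator:
\[
\E\|\xi_0\|^2\le\frac{4\,\E_\gamma\|\Sigma\nabla h\|^2}{\E_\gamma h^2}\le16\cdot0.3^{2N}\cdot\frac{2^N}{4K^2}\le0.18^N\le\sqrt\kappa.\qedhere
\]
\end{proof}

\subsection{Completing the Proof}
\begin{proof}[Proof of Theorem~\ref{thm:lb}]
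A correct tester rejects $\qmm$ with probability at most $1/3$. By Lemma~\ref{lem:far}, it rejects the hard instance with probability at least $0.6$. Fix a seed for which the two rejection probabilities differ by at least $1/4$. Let $\mathbf p$ and $\mathbf q$ be the laws of $x^n$ under $\qmm$ and under the hard instance. Pinsker's inequality gives $\KL(\mathbf q\|\mathbf p)\ge1/8$.

Given $x^t$, the next outcome has law $\mu(x)$ under $\mathbf p$ and law $\mu(x)(1+\eta\ip{\hat\theta_t}{u(x)})$ under $\mathbf q$, where $\mu$ and $u$ belong to the next measurement. By Lemma~\ref{lem:povm}(b), the $\chi^2$ divergence of the second law from the first is at most $\eta^2\|\hat\theta_t\|^2$. With $y=n\eta^2\sqrt\kappa$, the chain rule and Lemma~\ref{lem:mean} give
\[
\frac18\le\KL(\mathbf q\|\mathbf p)\le\eta^2\sum_{t=0}^{n-1}\E\|\hat\theta_t\|^2\le y+2y^2.
\]
Hence $y\ge1/10$, that is,
\begin{equation}\label{eq:final}
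n\ge\frac1{160K^2\eps^2\sqrt\kappa}.
\end{equation}
The theorem follows from $\kappa\le(2N)^{1/3}10^{-N}$.

For $N\le4$, use the single alternative $(\eye+\eps Q)/d$ with any $Q\in\cQ$. The same chain-rule step gives $1/8\le n\eps^2$.
\end{proof}

\section*{Conclusion}
With Appendix~\ref{app:sharp}, the copy complexity for small $\eps$ lies between $\Omega(\sqrt{10}^N/\eps^2)$ and $O(N^2\sqrt{10}^N/\eps^2)$.

\paragraph{Wider Measurement Classes.} The lower bound uses only that each POVM element is a product operator. It therefore also holds when the measurement of a qubit depends on outcomes from other qubits of the same copy.

\paragraph{The Remaining Gap.} One factor of $N$ in the upper bound comes from the harmonic sum and the other from the medians. We do not know whether either is necessary.

\appendix
\section{Removing the Factor $N^{1/6}$}\label{app:sharp}
\begin{theorem}
For $\eps$ below an absolute constant, every adaptive mixedness tester with single-qubit measurements uses $\Omega(\sqrt{10}^N/\eps^2)$ copies.
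\end{theorem}
\begin{proof}
Run Section~\ref{sec:lb} with $m=0$, so that $\kappa=10^{-N}$. The equally weighted qubits were needed only in Lemma~\ref{lem:norm}. By~\eqref{eq:final}, it suffices to prove that lemma for $m=0$ with a larger absolute constant $K$.

Define $G$ as in its proof. Let $H$ be the matrix defined there, now on $\ell=\lfloor N/7\rfloor$ qubits, with $D=2^\ell$. For a pairing $\pi$ of $[2D]$, draw $D$ independent one-qubit Pauli matrices, and place the $i$-th at both positions of the $i$-th pair. Let $\tau(\pi)$ be the expected normalized trace of the resulting product when the draws have law $(\frac1{10},\frac3{10},\frac3{10},\frac3{10})$. Let $\tau_0(\pi)$ be the same quantity for uniform draws. Wick's formula and factorization over qubits give
\[
\E\tr G^{2D}=\sum_\pi\tau(\pi)^N,\qquad\E\tr H^{2D}=\sum_\pi\tau_0(\pi)^\ell.
\]

Write the $i$-th matrix as $X^{a_i}Z^{b_i}$ up to a phase, with $a,b\in\mathbb F_2^D$. Swapping the $i$-th and $j$-th matrices costs the sign $(-1)^{a_ib_j+a_jb_i}$. The product therefore equals $(-1)^{b^\top\Gamma a}\eye$, where $\Gamma_{ij}=1$ if pairs $i$ and $j$ cross and $\Gamma_{ij}=0$ otherwise. Let $r$ be the rank of $\Gamma$ over $\mathbb F_2$. For uniform draws, averaging over $b$ gives $\tau_0(\pi)=\Pr[\Gamma a=0]=2^{-r}$.

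For the weighted draws, the $b_i$ are independent given $a$, and $\E[(-1)^{b_i}\mid a]\in\{0,-\frac12\}$. Thus $|\tau(\pi)|\le\E\,2^{-|\Gamma a|}$, where $|\Gamma a|$ is the Hamming weight. Choose an invertible $r\times r$ submatrix of $\Gamma$, and condition on the $a_i$ outside its columns. The $r$ entries of $\Gamma a$ in its rows determine the remaining $a_i$, so they take any given value with probability at most $0.6^r$. Hence
\[
|\tau(\pi)|\le0.6^r\sum_{z\in\mathbb F_2^r}2^{-|z|}=0.9^r.
\]
Since $0.9^7<\frac12$, we get $|\tau(\pi)|^N\le\tau_0(\pi)^\ell$. By~\eqref{eq:gue}, $\E\tr G^{2D}\le\E\tr H^{2D}\le18^{2D}$. Finally $N\le7(\ell+1)\le7D$, so $\E\opn G\le18\cdot2^{7/2}<204$. Lemma~\ref{lem:norm} thus holds with $K=204$.
\end{proof}

\end{document}
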